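# Optimal rates for regularized Newton methods under a given degree of nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized Newton methods in Hilbert spaces for operators whose Taylor remainder is bounded by $L\|F'[x]h\|^s\|h\|^{1+\theta-s}$ with $s,\theta\in[0,1]$. For a Hölder source set with exponent $\mu$ and radius $\varrho$, we determine the optimal worst-case convergence rate over this class of operators when $\varrho$ and $L\varrho^\theta$ are small. If $s+\theta\min\{1,2\mu\}<1$, there is an injective operator in the class for which no method converges uniformly on the source set. Otherwise the optimal exponent is the smaller of $2\mu/(2\mu+1)$ and $s/(1+s-\theta)$, the latter being omitted for $\theta=1$. This exponent is attained by Newton methods of sufficient qualification, with a Lepskij-type stopping rule that uses none of $\mu,\varrho,s,\theta,L$. Logarithmic source conditions are treated as well.

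AMS classification scheme numbers: 65J15, 65J20, 47J06

## 1. Introduction

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a Fréchet differentiable operator between real Hilbert spaces. We wish to recover $x^\dagger$ from data $y^\delta$ and a known noise level $\delta>0$, where

$$F(x^\dagger)=y,\qquad \|y-y^\delta\|\le\delta. \tag{1}$$

Starting from $x_0^\delta=x_0$, we use the regularized Newton iteration

$$x_{n+1}^\delta=x_0+g_{\alpha_n}(A_n^*A_n)A_n^*\big(y^\delta-F(x_n^\delta)+A_n(x_n^\delta-x_0)\big),\qquad A_n=F'[x_n^\delta], \tag{2}$$

with $\alpha_n=q^n$ and $q\in(0,1)$. The choice $g_\alpha(\lambda)=1/(\alpha+\lambda)$ gives the iteratively regularized Gauß–Newton method (IRGNM) of Bakushinskii [1]. Other filters were studied by Kaltenbacher [12]. With $T:=F'[x^\dagger]$, the smoothness of the solution is described by a source condition

$$x_0-x^\dagger=\Lambda(T^*T)w,\qquad\|w\|\le\varrho, \tag{3}$$

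where $\Lambda$ is continuous and strictly increasing with $\Lambda(0)=0$. Hölder source conditions correspond to $\Lambda(t)=t^\mu$ with $\mu>0$.

Bauer & Hohage [2] adapted Lepskij's principle [15] to (2). They obtained the rate $\delta^{2\mu/(2\mu+1)}$ of the linear theory, without knowledge of $\mu$, in two situations. For $\mu\ge1/2$, up to the qualification of the filter, a Lipschitz continuous derivative suffices [2, Theorem 3.2]. For $\mu<1/2$, and for logarithmic rates, they need a factorization of the derivative [2, Theorem 4.2]. Their rule involves a maximal iteration index, which depends on the nonlinearity condition and on its constants.

Under the Lipschitz condition, Jin [9] proved an oracle inequality for the IRGNM with a different stopping rule, and Jin & Tautenhahn [10] analysed the discrepancy principle for general filters. Both results need $\mu\ge1/2$, and the case $\mu<1/2$ is posed as an open problem in [10]. Random noise was considered in [3]. Under the tangential cone condition, Hohage & Werner [7] obtained rates up to $\sqrt\delta$ for variational Newton steps. Range invariance of the derivative, used for example in [8], is an assumption of a different kind and is not needed here.

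These results leave open which rates a given restriction on the nonlinearity permits. We answer this question for the scale of conditions

$$\|F(x+h)-F(x)-F'[x]h\|\le L\,m^s\|h\|^{1+\theta-s},\qquad s,\theta\in[0,1], \tag{4}$$

where

$$m:=\max\{\|F'[x]h\|,\ \|Th\|,\ \|F(x+h)-F(x)\|\}. \tag{5}$$

This is a version of the degree of nonlinearity introduced by Hofmann & Scherzer [6]. It contains the following cases.

- A Lipschitz continuous derivative gives $(s,\theta)=(0,1)$, and a $\theta$-Hölder continuous derivative gives $(0,\theta)$.
- The tangential cone condition gives $(1,0)$.
- The factorization used in [2] is $F'[x+h]=WF'[x]+Q$ with $\|I-W\|\le c\|h\|$ and $\|Q\|\le c\|Th\|$. Integration along the segment from $x$ to $x+h$ gives $(1,1)$.

The decisive inequality turns out to be

$$s+\theta\min\{1,2\mu\}\ge1. \tag{6}$$

Suppose that (6) holds, that $\varrho$ and $L\varrho^\theta$ are small, and that the filter has sufficient qualification. We show that (2), with a stopping rule independent of $\mu,\varrho,s,\theta,L$, has for $\delta\le\varrho$ an error of order at most

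$$\Psi(\delta):=\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}+(L\varrho\,\delta^s)^{\frac1{1+s-\theta}}. \tag{7}$$

Here and below the second term is omitted if $\theta=1$. Conversely, for each $(s,\theta,L)$ we construct one injective operator satisfying (4) for which no method improves on (7) in the worst case as $\delta\to0$. If (6) fails, no method for this operator converges uniformly on the source set, however small $\varrho$ is. Thus, under the smallness assumptions, (4) guarantees the rate of the linear theory exactly when

$$1-s\le2\mu\theta\qquad\text{and}\qquad 2\mu(1-\theta)\le s. \tag{8}$$

The rates of [2] belong to the two corners $(0,1)$ and $(1,1)$ of the parameter square. At $(0,1)$, the lower bound shows that the uniform estimate of [10] cannot be extended to $\mu<1/2$. At $(1,0)$, it shows that the tangential cone condition alone cannot guarantee more than $\sqrt\delta$, whatever the smoothness and the method.

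Some of these exponents have appeared before in sufficient conditions and upper bounds. Kaltenbacher & Hofmann [14] coupled the source exponent to a condition on differences of derivatives, for the IRGNM with $\mu\le1/2$. A counterpart of the first inequality in (8) occurs in the work of Neubauer [16] and Jin & Tautenhahn [11] on other iterations, where $\|F'[x]h\|$ is assumed equivalent to a fixed Hilbert scale norm. The exponent $s/(1+s-\theta)$ is known for global Tikhonov minimizers when $\mu=1/2$ and $m$ is the difference of the data [5, 6]. Our contributions are the adaptive upper bound throughout the region (6), under a condition on the remainder alone, and the matching lower bounds.

Section 2 defines the stopping rule and proves a general error estimate. Sections 3 and 4 apply it to Hölder and to weaker source conditions. Section 5 contains the lower bounds, and section 6 an example.

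## 2. A Lepskij stopping rule with data-driven range

Throughout we write

$$\sigma_n=\sqrt{\alpha_n},\qquad e_n=x_n^\delta-x^\dagger,\qquad r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda),$$

and $\mathcal R(z,x)=F(z)-F(x)-F'[x](z-x)$.

**Assumption 2.1.**

- *The ball $U=\{x:\|x-x^\dagger\|\le R\}$, where $0<R\le\infty$, is contained in $D(F)$, and $\|F'[x]\|\le1$ on $U$.*
- *There are $L>0$, $\theta\in[0,1]$ and a continuous nondecreasing function $\varphi:[0,1]\to[0,1]$, with $\varphi(1)=1$ and $\varphi(t)/t$ nonincreasing, such that*
$$\|\mathcal R(x+h,x)\|\le L\|h\|^{1+\theta}\varphi(m/\|h\|) \tag{9}$$
*whenever $x,x+h\in U$ and $h\neq0$. Here $m$ is given by (5).*
- *The $g_\alpha$ are bounded Borel functions. For an integer $K\ge1$ and constants $C_{\rm r},C_{\rm g}>0$,*
$$|r_\alpha(\lambda)|\le\min\Big\{1,\ C_{\rm r}\Big(\frac{\alpha}{\alpha+\lambda}\Big)^K\Big\},\qquad \sqrt\lambda\,|g_\alpha(\lambda)|\le\frac{C_{\rm g}}{\sqrt\alpha} \tag{10}$$
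*for all $\lambda\in[0,1]$ and $\alpha\in(0,1]$.*

For a bounded derivative, the normalization $\|F'[x]\|\le1$ amounts to a choice of scale in $\mathcal Y$. It implies $m\le\|h\|$. Condition (4) is the case $\varphi(t)=t^s$, with $t^0=1$.

The bounds (10) hold for $K$-fold Tikhonov regularization. They also hold for spectral cut-off and for Landweber iteration with $\lceil1/\alpha\rceil$ steps, for every $K$ and with $C_{\rm g}$ independent of $K$. In contrast to [10], no commutator estimates are imposed on the filter.

**Definition 2.1 (stopping rule).** *Fix $\tau>1$ and put $\mathcal E(n)=\tau C_{\rm g}/\sigma_n$. Let $N_{\max}$ be the first $n\ge0$ for which*

$$\|F(x_n^\delta)-y^\delta\|\le\tau\delta\qquad\text{and}\qquad\|x_{n+1}^\delta-x_n^\delta\|\le2\mathcal E(n+1)\delta. \tag{11}$$

*The stopping index is*

$$n_*:=\min\{n\le N_{\max}:\ \|x_n^\delta-x_k^\delta\|\le2\mathcal E(k)\delta\ \text{ for } n<k\le N_{\max}\}.$$

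The selection of $n_*$ is that of [2], while (11) replaces their a-priori maximal index. Kaltenbacher [13] already supplemented the discrepancy principle by a second test, and model selection after residual-based stopping is used for linear statistical problems in [4].

For a bounded operator $A:\mathcal X\to\mathcal Y$ and $\sigma\in(0,1]$ we set

$$J_{\sigma,A}=\sigma^2(\sigma^2+A^*A)^{-1},\qquad \|h\|_{\sigma,A}^2=\|h\|^2+\sigma^{-2}\|Ah\|^2=\|J_{\sigma,A}^{-1/2}h\|^2.$$

The index $A$ is dropped if $A=T$. The approximation errors of the linearized problem are measured by

$$b_p(\sigma):=\|J_\sigma^pe_0\|,\qquad p>0.$$

By the spectral theorem, $b_p(\sigma)$ is nonincreasing in $p$ and nondecreasing in $\sigma$, and $b_p(\sigma)/\sigma^{2p}$ is nonincreasing in $\sigma$.

Our first lemma recovers information on $F'[x]-T$ from the remainder. It takes the place of a factorization of the derivative.

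**Lemma 2.1.** *Let Assumption 2.1 hold. Let $0<\sigma\le1$, $0<d\le R/2$ and $\gamma:=Ld^\theta\varphi(\sigma)/\sigma\le1/100$. If $\|x-x^\dagger\|_\sigma\le d$ and $A=F'[x]$, then*

$$\|(A-T)h\|\le25\gamma\sigma\|h\|_\sigma\qquad\text{for all }h\in\mathcal X,$$

$$\|F(z)-y-A(z-x^\dagger)\|\le31\gamma\sigma d\qquad\text{if }\|z-x^\dagger\|_\sigma\le d.$$

*Moreover, if $\theta=1$, then $\|F'[x]-T\|\le6L\|x-x^\dagger\|$ for every $x$ with $\|x-x^\dagger\|\le R/2$.*

**Proof.** The properties of $\varphi$ give $\varphi(t)\le\varphi(\sigma)\max\{1,t/\sigma\}$. For $u,u+h\in U$ with $\|h\|\le2d$, condition (9) therefore yields $\|\mathcal R(u+h,u)\|\le2\gamma(\sigma\|h\|+m)$. Here

$$m\le\|Th\|+\|(F'[u]-T)h\|+\|\mathcal R(u+h,u)\|.$$

Absorbing the last term, we obtain

$$\|\mathcal R(u+h,u)\|\le6\gamma\sigma\|h\|_\sigma+4\gamma\|(F'[u]-T)h\|. \tag{12}$$

Now let $\|h\|_\sigma=d$, and apply (12) to each term on the right of the identity

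$$(A-T)h=\mathcal R(x+h,x^\dagger)-\mathcal R(x,x^\dagger)-\mathcal R(x+h,x). \tag{13}$$

This gives $\|(A-T)h\|\le24\gamma\sigma d+4\gamma\|(A-T)h\|$. Hence the first assertion holds for these $h$, and by homogeneity for all $h$. The second assertion follows from the first, from (12), and from

$$F(z)-y-A(z-x^\dagger)=\mathcal R(z,x^\dagger)-(A-T)(z-x^\dagger).$$

If $\theta=1$, then $\|\mathcal R(u+h,u)\|\le L\|h\|^2$. Using (13) with $\|h\|=\|x-x^\dagger\|$ proves the last assertion. ∎

**Lemma 2.2.** *Suppose that $\|(A-T)h\|\le\kappa\sigma\|h\|_\sigma$ for all $h$, with $\kappa\le1/2$. Then*

$$\big|\|h\|_{\sigma,A}-\|h\|_\sigma\big|\le\kappa\|h\|_\sigma,\qquad \|(J_{\sigma,A}^K-J_\sigma^K)e_0\|_{\sigma,A}\le3K\kappa\,b_{1/2}(\sigma).$$

**Proof.** The first estimate is the triangle inequality. For the second, divide $A$ and $T$ by $\sigma$ to reduce to $\sigma=1$, and write $J_A=J_{1,A}$, $J=J_{1,T}$ and $\Delta=A-T$. Then

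$$J_A-J=-J_A(A^*\Delta+\Delta^*T)J.$$

We have $\|J_A^{1/2}A^*\|\le1$, and the first estimate gives $\|J_A^{1/2}\Delta^*\|=\|\Delta J_A^{1/2}\|\le2\kappa$. Consequently

$$\|(J_A-J)u\|_{1,A}\le\|\Delta Ju\|+2\kappa\|TJu\|\le3\kappa\|J^{1/2}u\|.$$

Insert this into $J_A^K-J^K=\sum_{j=0}^{K-1}J_A^{K-1-j}(J_A-J)J^j$. Since $J_A$ is nonexpansive in $\|\cdot\|_{1,A}$, each summand contributes at most $3\kappa\|J^{1/2}e_0\|$. ∎

The test (11) may be satisfied before the error terms are balanced. The next lemma allows us to continue estimating the last iterate at the scales which the iteration has not reached.

**Lemma 2.3.** *Let Assumption 2.1 hold, let $N_{\max}$ be finite, and let $x=x^\delta_{N_{\max}}\in U$, $A=F'[x]$ and $e=x-x^\dagger$. Then*

$$\|e\|\le C_0\Big(\frac{\delta+\|Ae\|}{\sigma}+\|J_{\sigma,A}^Ke_0\|\Big)\qquad\text{for }0<\sigma\le\sigma_{N_{\max}},$$

*where $C_0$ depends only on $q,\tau,K,C_{\rm g}$.*

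**Proof.** Let $\alpha=\alpha_{N_{\max}}$. By (2),

$$r_\alpha(A^*A)(x-x_0)=g_\alpha(A^*A)A^*(y^\delta-F(x))-(x^\delta_{N_{\max}+1}-x).$$

By (10) and (11), this vector has norm at most $\tau C_{\rm g}(1+2q^{-1/2})\delta/\sigma$.

Let $P$ be the spectral projection of $A^*A$ for $[0,\sigma^2/(4C_{\rm g}^2)]$. On this part of the spectrum $|\lambda g_\alpha(\lambda)|\le1/2$, so $r_\alpha\ge1/2$. Hence

$$\|P(x-x_0)\|\le2\tau C_{\rm g}(1+2q^{-1/2})\,\delta/\sigma.$$

The spectral theorem also gives

$$\|Pe_0\|\le\Big(1+\frac1{4C_{\rm g}^2}\Big)^K\|J_{\sigma,A}^Ke_0\|,\qquad\|(I-P)e\|\le\frac{2C_{\rm g}}{\sigma}\|Ae\|.$$

The three vectors just estimated add up to $e$. ∎

**Theorem 2.4.** *There are constants $\eta\in(0,1)$ and $M,C\ge1$, depending only on $q,\tau,K,C_{\rm r},C_{\rm g}$, with the following property. Let (1) and Assumption 2.1 hold. Let $B:(0,1]\to(0,\infty)$ be nondecreasing, with $B(\sigma)/\sigma^{2K}$ nonincreasing and $2MB(1)\le R$. Suppose that*

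$$b_{K-1/2}(\sigma)\le B(\sigma),\qquad L\varphi(\sigma)B(\sigma)^\theta\max\Big\{1,\frac{b_{1/2}(\sigma)}{B(\sigma)}\Big\}\le\eta\sigma \tag{14}$$

*for all $\sigma\in(0,1]$. If $\delta\le B(1)$, then $N_{\max}$ is finite, the iterates are well defined with $\|e_n\|\le MB(\sigma_n)$ for $n\le N_{\max}+1$, and*

$$\|x_{n_*}^\delta-x^\dagger\|\le C\inf_{0<\sigma\le1}\Big(B(\sigma)+\frac\delta\sigma\Big).$$

**Proof.**

*Preliminaries.* Write $B_n=B(\sigma_n)$ and $Q=q^{-K-1/2}$. The growth condition on $B$ gives $\sigma_nB_n\le Q\sigma_{n+1}B_{n+1}$ and, for every $c>0$,

$$\|h\|_{\sigma_n}\le cB_n\quad\Longrightarrow\quad\|h\|_{\sigma_{n+1}}\le cQB_{n+1}. \tag{15}$$

Fix $\vartheta\in(0,1)$ such that

$$(2C_{\rm r}+3+2C_{\rm r}/C_{\rm g})\,Q\vartheta\le\tau-1,$$

and let $N$ be the first index with $\sigma_NB_N\le\vartheta\delta$. Since $\delta\le B(1)$, we have $N\ge1$. With $D=Q/\vartheta$,

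$$\delta\le D\sigma_nB_n\quad\text{for }n\le N,\qquad \sigma_nB_n\le Q\vartheta\delta\quad\text{for }n\ge N-1. \tag{16}$$

We set

$$C_1=4C_{\rm r}+2(C_{\rm g}+2)(1+D),\qquad C_2=2(C_0+1)\big((\tau+2)D+3\big),$$

and choose $M=\max\{2^K,QC_1,QC_2\}$ and $\eta\le1/(100KM^2)$.

Suppose that $\|x-x^\dagger\|_\sigma\le MB(\sigma)$, and let $A=F'[x]$. For $d=MB(\sigma)$, condition (14) shows that the number $\gamma$ in Lemma 2.1 satisfies $\gamma\le M\eta$ and $\gamma b_{1/2}(\sigma)\le M\eta B(\sigma)$. Lemma 2.1, and Lemma 2.2 with $\kappa=25\gamma\le1/4$, then give

$$\|h\|_\sigma\le2\|h\|_{\sigma,A}\qquad\text{for all }h, \tag{17a}$$

$$\|J_{\sigma,A}^Ke_0\|_{\sigma,A}\le\tfrac54b_{K-1/2}(\sigma)+75K\gamma\, b_{1/2}(\sigma)\le2B(\sigma), \tag{17b}$$

$$\|F(z)-y-A(z-x^\dagger)\|\le\sigma B(\sigma)\qquad\text{if }\|z-x^\dagger\|_\sigma\le MB(\sigma). \tag{17c}$$

We establish three statements in turn, and then deduce the error bound:

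(i) $\|e_n\|_{\sigma_n}\le MB_n$ for $n\le N+1$.

(ii) $N_{\max}\le N$.

(iii) $\|e_{N_{\max}}\|\le MB_N$.

*Step 1.* Since $\|T\|\le1$, we have $\|e_0\|_{\sigma_0}\le2^Kb_{K-1/2}(1)\le MB_0$. Assume that the bound in (i) holds for some $n\le N$. Then $x_n^\delta\in U$, and (2) gives

$$e_{n+1}=r_{\alpha_n}(A_n^*A_n)e_0+g_{\alpha_n}(A_n^*A_n)A_n^*\xi_n,\qquad \xi_n:=y^\delta-F(x_n^\delta)+A_ne_n. \tag{18}$$

By (17c), $\|\xi_n\|\le\delta+\sigma_nB_n$. From (10), (17b) and $|\lambda g_\alpha(\lambda)|\le2$ we obtain

$$\|e_{n+1}\|_{\sigma_n,A_n}\le2C_{\rm r}B_n+(C_{\rm g}+2)(\delta/\sigma_n+B_n).$$

Hence $\|e_{n+1}\|_{\sigma_n}\le C_1B_n$ by (16) and (17a). Now (15) completes the induction.

*Step 2.* Let $n\in\{N-1,N\}$. By (18), (16) and the choice of $\vartheta$,

$$\|e_{n+1}\|\le(2C_{\rm r}+C_{\rm g})B_n+C_{\rm g}\delta/\sigma_n\le\mathcal E(n)\delta.$$

Thus $\|x_{N+1}^\delta-x_N^\delta\|\le2\mathcal E(N+1)\delta$. Applying $A_n$ to (18), we also find

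$$\begin{aligned}F(x_{n+1}^\delta)-y^\delta={}&\big[F(x_{n+1}^\delta)-y-A_ne_{n+1}\big]-\big[F(x_n^\delta)-y-A_ne_n\big]\\&+A_nr_{\alpha_n}(A_n^*A_n)e_0-r_{\alpha_n}(A_nA_n^*)\xi_n.\end{aligned}$$

Step 1 gave $\|e_{n+1}\|_{\sigma_n}\le C_1B_n\le MB_n$, so (17c) applies to both brackets. Together with (10) and (17b), this yields

$$\|F(x_{n+1}^\delta)-y^\delta\|\le\delta+(2C_{\rm r}+3)\sigma_nB_n\le\tau\delta.$$

Therefore (11) holds at the index $N$, which proves (ii).

*Step 3.* Let $e=e_{N_{\max}}$ and $A=A_{N_{\max}}$. We show by induction that $\|e\|_{\sigma_j}\le MB_j$ for $N_{\max}\le j\le N$. For $j=N_{\max}$ this is (i). If it holds for some $j<N$, then (11), (17c) and (16) give

$$\|Ae\|\le(\tau+1)\delta+\sigma_jB_j\le\big((\tau+1)D+1\big)\sigma_jB_j.$$

Lemma 2.3 and (17b) now imply $\|e\|\le C_0\big((\tau+2)D+3\big)B_j$. Hence $\|e\|_{\sigma_j}\le C_2B_j$ by (17a), and (15) gives the claim for $j+1$. This proves (iii).

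*Conclusion.* The definition of $n_*$ implies

$$\|e_{n_*}\|\le\|e_{N_{\max}}\|+2\mathcal E(N_{\max})\delta. \tag{19}$$

By (ii) and (iii), the right-hand side is at most $(M+2\tau C_{\rm g})q^{-1/2}\delta/\sigma_{N-1}$. For $\sigma\le\sigma_{N-1}$ we have $\delta/\sigma\ge\delta/\sigma_{N-1}$. For $\sigma\ge\sigma_{N-1}$ we have $B(\sigma)\ge B_{N-1}>\vartheta\delta/\sigma_{N-1}$. The error bound follows. ∎

## 3. Hölder source conditions

Theorem 2.4 involves $b_{K-1/2}$ and so leaves half an order of the qualification unused. For $\theta=1$, the selection of $n_*$ recovers it. The corresponding estimate for the IRGNM with another stopping rule is due to Jin [9].

**Lemma 3.1.** *Let (1) and Assumption 2.1 hold with $\theta=1$. Suppose that $b_{1/2}(\sigma)\le\varrho\sigma$ on $(0,1]$, and that $L\varrho\le\eta$, $2M\varrho\le R$ and $\delta\le\varrho$. If $\eta$ is sufficiently small, then $n_*$ is well defined and*

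$$\|x_{n_*}^\delta-x^\dagger\|\le C\inf_{0<\sigma\le1}\Big(b_K(\sigma)+\frac\delta\sigma\Big).$$

*Both $C$ and the bound on $\eta$ depend only on $q,\tau,K,C_{\rm r},C_{\rm g}$.*

**Proof.**

*Preliminaries.* Theorem 2.4 applies with $B(\sigma)=\varrho\sigma$. Thus $N_{\max}$ is finite, and $\|e_n\|\le M\varrho\sigma_n\le R/2$ for $n\le N_{\max}$. Put $\beta_n=b_K(\sigma_n)$, so that $\beta_n\le\varrho\sigma_n$ and $\beta_{n+1}\le\beta_n\le q^{-K}\beta_{n+1}$.

Let $x=x^\dagger+e$ and $A=F'[x]$, where $\|e\|\le R/2$ and $12L\|e\|\le\sigma$. The last assertion of Lemma 2.1 allows us to use Lemma 2.2 with $\kappa=6L\|e\|/\sigma$. Together with (9), this gives

$$\|J_{\sigma,A}^Ke_0\|\le b_K(\sigma)+18K\eta\|e\|,\qquad\|F(x)-y-Ae\|\le L\|e\|^2. \tag{20}$$

*Step 1.* If $12M\eta\le1$, then (18) and (20) imply, for $n<N_{\max}$,

$$\|e_{n+1}\|\le C_{\rm r}\beta_n+C_{\rm g}\delta/\sigma_n+(18KC_{\rm r}+C_{\rm g}M)\eta\|e_n\|.$$

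Take $\eta$ so small that the coefficient of $\|e_n\|$ is at most $\min\{q^K/2,\,1-1/\tau\}$, and put $C_3=2^K+2C_{\rm r}q^{-K}$. Starting from $\|e_0\|\le2^K\beta_0$, induction gives

$$\|e_n\|\le C_3\beta_n+\sqrt q\,\mathcal E(n)\delta\qquad\text{for }n\le N_{\max}. \tag{21}$$

Let $N'$ be the first index with $C_3\beta_{N'}\le(1-\sqrt q)\mathcal E(N')\delta$. Then

$$\delta/\sigma_{N'}\le C\inf_{0<\sigma\le1}\big(b_K(\sigma)+\delta/\sigma\big).$$

This is immediate if $N'=0$, and otherwise follows as at the end of the proof of Theorem 2.4. It remains to show that $\|e_{n_*}\|\le C\delta/\sigma_{N'}$.

*Step 2.* Suppose that $N'\le N_{\max}$. Here we use the argument of [2, Theorem 2.1]. By (21), $\|e_n\|\le\mathcal E(n)\delta$ for $N'\le n\le N_{\max}$. So $N'$ passes the comparisons in Definition 2.1, and $n_*\le N'$. Consequently

$$\|e_{n_*}\|\le\|e_{N'}\|+\|x_{n_*}^\delta-x_{N'}^\delta\|\le3\mathcal E(N')\delta.$$

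*Step 3.* Suppose that $N'>N_{\max}$, and let $e=e_{N_{\max}}$. For $j<N'$ we have $\delta/\sigma_j\le C_4\beta_j$, where $C_4=C_3/((1-\sqrt q)\tau C_{\rm g})$. Put

$$M'=\max\Big\{\frac{C_3}{1-\sqrt q},\ 2C_0q^{-K}\big((\tau+2)C_4+1\big)\Big\},$$

and require $12M'\eta\le1$ and $C_0(M'+18K)\eta\le1/2$.

We claim that $\|e\|\le M'\beta_j$ for $N_{\max}\le j\le N'$. For $j=N_{\max}$ this follows from (21). If it holds for some $j<N'$, then $L\|e\|\le M'\eta\sigma_j$. Lemma 2.3, (11) and (20) give

$$\|e\|\le C_0\big((\tau+2)\delta/\sigma_j+\beta_j+(M'+18K)\eta\|e\|\big).$$

Absorbing the last term, we obtain $\|e\|\le q^KM'\beta_j\le M'\beta_{j+1}$, which proves the claim. Thus $\|e\|\le M'\beta_{N'}\le C\delta/\sigma_{N'}$, and (19) finishes the proof. ∎

From now on $\eta$ is a constant for which both Theorem 2.4 and Lemma 3.1 hold.

**Theorem 3.2.** *Let (1) and Assumption 2.1 hold with $\varphi(t)=t^s$, and let (3) hold with $\Lambda(t)=t^\mu$, $\mu>0$. Assume that*

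$$s+\theta\min\{1,2\mu\}\ge1,\qquad L\varrho^\theta\le\eta,\qquad 2M\varrho\le R.$$

*Assume also that $\mu\le K$ if $\theta=1$, and that $\mu\le K-1/2$ if $\theta<1$. Then for every $\delta\le\varrho$ the index $n_*$ is well defined, and*

$$\|x_{n_*}^\delta-x^\dagger\|\le C\,\Psi(\delta)$$

*with $\Psi$ as in (7). The constant $C$ depends only on $s,\theta,q,\tau,K,C_{\rm r},C_{\rm g}$.*

For Landweber iteration and spectral cut-off, $K$ can be chosen according to $\mu$ without changing the algorithm, so $\mu$ has no upper limit. For $\theta=0$ the smallness condition concerns $L$ itself.

**Proof.** The spectral theorem and $\|T\|\le1$ give

$$b_p(\sigma)\le\varrho\,\sigma^{2\min\{\mu,p\}}. \tag{22}$$

*Case 1: $\mu\le1/2$.* Take $B(\sigma)=\varrho\sigma^{2\mu}$. Then $b_{K-1/2}\le b_{1/2}\le B$ and

$$L\sigma^sB(\sigma)^\theta=L\varrho^\theta\sigma^{s+2\mu\theta}\le\eta\sigma.$$

So Theorem 2.4 applies, and we insert $\sigma=(\delta/\varrho)^{1/(2\mu+1)}$ into its error bound.

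*Case 2: $\mu>1/2$ and $\theta=1$.* By (22), Lemma 3.1 applies and $b_K(\sigma)\le\varrho\sigma^{2\mu}$. The same value of $\sigma$ gives the assertion.

*Case 3: $\mu>1/2$ and $\theta<1$.* Define

$$S(\sigma)=\Big(\frac{L\varrho\sigma^s}{\eta}\Big)^{\frac1{1-\theta}},\qquad B(\sigma)=\max\{\varrho\sigma^{2\mu},S(\sigma)\}.$$

Since $L\varrho^\theta\le\eta$ and $s+\theta\ge1$, we have $S(\sigma)\le\varrho\sigma^{s/(1-\theta)}\le\varrho\sigma$. In particular $B(1)=\varrho$. If $s/(1-\theta)\ge2\mu$, then $B(\sigma)=\varrho\sigma^{2\mu}$. Otherwise $B$ is the maximum of two power functions with exponents in $[1,2K]$. In both situations $B$ has the required monotonicity properties.

By (22), $b_{K-1/2}\le B$ and $\max\{B,b_{1/2}\}\le\varrho\sigma$. Therefore

$$L\sigma^sB^{\theta-1}\max\{B,b_{1/2}\}\le L\sigma^sS^{\theta-1}\varrho\sigma=\eta\sigma,$$

and (14) holds. Let

$$\varepsilon=\max\Big\{\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}},\ (L\varrho\delta^s/\eta)^{\frac1{1+s-\theta}}\Big\}.$$

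Then $\sigma=\delta/\varepsilon$ satisfies $\sigma\le1$ and $B(\sigma)\le\varepsilon$. Theorem 2.4 bounds the error by $2C\varepsilon$. ∎

## 4. Weak source conditions

For logarithmic smoothness, the remainder may exceed the bound (4) with $s=1$ by a logarithmic factor.

**Theorem 4.1.** *Let (1), (3) and Assumption 2.1 hold, with $2M\varrho\le R$ and $\delta\le\varrho$. Suppose that $\Lambda(1)=1$, that $\Lambda(\sigma^2)/\sigma$ is nonincreasing, and that*

$$L\big(\varrho\Lambda(\sigma^2)\big)^\theta\varphi(\sigma)\le\eta\sigma\qquad\text{for }0<\sigma\le1. \tag{23}$$

*Then $n_*$ is well defined and, with $C$ from Theorem 2.4,*

$$\|x_{n_*}^\delta-x^\dagger\|\le C\inf_{0<\sigma\le1}\big(\varrho\Lambda(\sigma^2)+\delta/\sigma\big).$$

*In particular, let $\mu>0$, $L\varrho^\theta\le\eta$ and*

$$\Lambda(t)=\Big(1-\frac{\ln t}{2\mu}\Big)^{-\mu},\qquad\varphi(t)=t\Big(1-\frac{\ln t}{\mu}\Big)^{\mu\theta}. \tag{24}$$

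*Then*

$$\|x_{n_*}^\delta-x^\dagger\|\le2C\varrho\Big(1+\frac1{2\mu}\ln\frac\varrho\delta\Big)^{-\mu}.$$

**Proof.** Put $\ell(t)=\Lambda(t^2)$. Since $\ell(t)\le\ell(\sigma)\max\{1,t/\sigma\}$,

$$b_{K-1/2}(\sigma)\le b_{1/2}(\sigma)\le\varrho\sup_{0\le t\le1}\frac{\sigma\ell(t)}{\sqrt{\sigma^2+t^2}}\le\varrho\ell(\sigma).$$

Theorem 2.4 with $B=\varrho\ell$ gives the first assertion.

For (24) we have $0<t\ell'(t)/\ell(t)\le1$ and $\varphi(t)=t/\ell(t)^\theta$. Hence $\Lambda$ and $\varphi$ have the required monotonicity properties, and (23) reduces to $L\varrho^\theta\le\eta$. Choose $\sigma=\sqrt{\delta/\varrho}$ and use $\delta/\sigma=\varrho\sigma\le\varrho\ell(\sigma)$. ∎

Since $\varphi(t)\ge t$ in (24), the operators considered in [2, Theorem 4.2] are covered for every $\mu>0$.

## 5. Lower bounds

For a fixed operator $F$ and initial guess $x_0$, the best possible worst-case error is

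$$\operatorname{err}(\delta):=\inf_\Phi\ \sup\big\{\|\Phi(y^\delta)-x^\dagger\|:\ x^\dagger\text{ satisfies (3)},\ \|F(x^\dagger)-y^\delta\|\le\delta\big\}.$$

The infimum runs over all maps $\Phi:\mathcal Y\to\mathcal X$. They may depend on $F,\Lambda,\varrho$ and $\delta$.

**Theorem 5.1.** *Let $L,\theta,\varphi$ be as in Assumption 2.1. There is an injective, Fréchet differentiable operator $F:\ell^2\to\ell^2$, with injective derivatives of norm at most $1$, which satisfies (9) on all of $\ell^2$ with $m$ replaced by $\|F'[x]h\|$. For $x_0=0$ and every $\varrho>0$ it has the following properties.*

*(a) If $\varphi(t)=t^s$, $\Lambda(t)=t^\mu$ and (6) holds, then $\operatorname{err}(\delta)\ge c\,\Psi(\delta)$ for all sufficiently small $\delta$. Here $c>0$ depends only on $s,\theta,\mu$.*

*(b) If $\theta>0$ and $L(\varrho\Lambda(\sigma^2))^\theta\varphi(\sigma)\ge16\sigma$ for some $\sigma\in(0,1/4]$, then $\inf_{\delta>0}\operatorname{err}(\delta)>0$.*

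*(c) If $\varphi(t)=t^s$, $\Lambda(t)=t^\mu$ and (6) fails, then $\inf_{\delta>0}\operatorname{err}(\delta)>0$.*

**Proof.**

*Preliminaries.* Consider parameters $p,\nu\in[0,1/4]$, $\zeta\in(0,1/4]$ and $\varepsilon>0$, and put $\omega=(\nu^2+\zeta^2)^{1/2}$. We call them admissible if

$$4(p+\nu)\le L\varepsilon^\theta\varphi(\omega) \tag{25}$$

and, in the case $\theta=0$, also $(p+\nu)^2\le\varepsilon$. For admissible parameters define $f:\mathbb R^2\to\mathbb R^4$ by

$$f(u,v)=\Big(\frac u2+2p\varepsilon\Big(1-\cos\frac v{2\varepsilon}\Big),\ \ \nu\varepsilon\Big(\cos\frac v\varepsilon-1\Big),\ \ \nu\varepsilon\sin\frac v\varepsilon,\ \ \zeta v\Big).$$

Let $F$ be the direct sum of these maps over a countable dense subset of the admissible parameters.

*Step 1: properties of $F$.* Each $f$ is injective and $f(0)=0$. With $p_v=p\sin(v/(2\varepsilon))$,

$$\|f'[u,v](k',k)\|^2=(k'/2+p_vk)^2+\omega^2k^2. \tag{26}$$

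So $f'[u,v]$ is injective, and its squared norm is at most $1/4+p^2+\omega^2<1$. In particular $F$ maps $\ell^2$ injectively into $\ell^2$.

When $v$ changes by $k$, the derivative of $f$ changes by at most $(p+\nu)\min\{2,|k|/\varepsilon\}$. The Taylor remainder of $f$ for an increment $(k',k)$ is therefore bounded by

$$2(p+\nu)\varepsilon^{-\beta}|k|^{1+\beta}\qquad\text{for every }\beta\in[0,1]. \tag{27}$$

For $\beta=\theta$ this is at most $\frac12L\varphi(\omega)|k|^{1+\theta}$ by (25). If $\theta=0$, the choice $\beta=1/2$ gives the additional bound $2|k|^{3/2}$. Summing the squares of these bounds shows that $F$ is Fréchet differentiable, and that its derivative is the direct sum of the derivatives of the blocks.

Let $h\ne0$ have the blocks $(k_i',k_i)$, and put $t=\|F'[x]h\|/\|h\|\in(0,1]$. Then $\varphi(\omega_i)^2\le\varphi(t)^2(1+\omega_i^2/t^2)$, and (26) gives $\sum_i\omega_i^2k_i^2\le t^2\|h\|^2$. Hence

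$$\|\mathcal R(x+h,x)\|^2\le\frac{L^2}4\|h\|^{2\theta}\sum_i\varphi(\omega_i)^2k_i^2\le\frac{L^2}2\|h\|^{2+2\theta}\varphi(t)^2.$$

This is the asserted form of (9).

*Step 2: pairs of solutions with close data.* For any $u\in\mathbb R$, the points $x^\pm=(u,\pm\pi\varepsilon)$ satisfy

$$\|x^+-x^-\|=2\pi\varepsilon,\qquad\|f(x^+)-f(x^-)\|=2\pi\varepsilon\zeta.$$

Their source elements are $w^\pm=-\Lambda(G_\pm)^{-1}x^\pm$, where

$$G_\pm=f'[x^\pm]^*f'[x^\pm]=\begin{pmatrix}1/4&\pm p/2\\ \pm p/2&p^2+\omega^2\end{pmatrix}.$$

We claim that, for any admissible parameters,

$$\|w^\pm\|<\varrho\ \text{ and }\ \pi\varepsilon\zeta<\delta\quad\Longrightarrow\quad\operatorname{err}(\delta)\ge\pi\varepsilon. \tag{28}$$

Indeed, with $x^\pm$ held fixed, the source elements and the data depend continuously on the parameters. The strict inequalities $\|w^\pm\|<\varrho$ and $\|f(x^+)-f(x^-)\|<2\delta$ thus hold for some block of $F$. Place $x^\pm$ in this block and zero in all others. Both elements satisfy (3), and both are compatible with $y^\delta=(F(x^+)+F(x^-))/2$. Any value $\Phi(y^\delta)$ has distance at least $\pi\varepsilon$ from one of them, which proves (28).

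If $p=0$, we take $u=0$ and obtain

$$\|w^\pm\|=\pi\varepsilon/\Lambda(\omega^2). \tag{29}$$

If $p>0$, let $\lambda$ be the largest eigenvalue of $G_\pm$. It satisfies $1/4\le\lambda\le1/4+p^2+\omega^2$, and $p^2+\omega^2\le3/16$. The corresponding eigenvectors are $(1,\pm t)$ with

$$t=\frac{p}{2(\lambda-p^2-\omega^2)}\ge2p.$$

We take $u=\pi\varepsilon/t$. Then $x^\pm$ are eigenvectors for $\lambda$, and $\|x^\pm\|\le\pi\varepsilon(1+1/(2p))<3\varepsilon/p$. Thus, for $\Lambda(t)=t^\mu$,

$$p=3\cdot4^\mu\varepsilon/\varrho\quad\Longrightarrow\quad\|w^\pm\|<\varrho. \tag{30}$$

*Step 3: proof of (a).* First take $p=\nu=0$, $\zeta=(\delta/\varrho)^{1/(2\mu+1)}$ and $\pi\varepsilon=\varrho\zeta^{2\mu}/2$. These parameters are admissible for small $\delta$. By (28) and (29),

$$\operatorname{err}(\delta)\ge\tfrac12\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.$$

If $\theta<1$, then $s>0$ by (6), and we also use

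$$\nu=0,\qquad\varepsilon=\Big(\frac{L\varrho\delta^s}{48\cdot4^\mu}\Big)^{\frac1{1+s-\theta}},\qquad p=\frac{3\cdot4^\mu\varepsilon}{\varrho},\qquad\zeta=\frac{\delta}{4\varepsilon}.$$

As $\delta\to0$, the quantities $p$, $\zeta$ and $p^2/\varepsilon$ tend to zero. Moreover

$$L\varepsilon^\theta\zeta^s\ge\tfrac14L\delta^s\varepsilon^{\theta-s}=4p.$$

The parameters are therefore admissible for small $\delta$. By (28) and (30), $\operatorname{err}(\delta)\ge\pi\varepsilon$, which accounts for the second term of $\Psi$.

*Step 4: proof of (b).* Take $p=0$, $\nu=\sigma$ and $\varepsilon=\varrho\Lambda(\sigma^2)/4$. Since $\omega\ge\sigma$, condition (25) holds for every $\zeta\in(0,1/4]$, and (29) gives $\|w^\pm\|\le\pi\varrho/4<\varrho$. Given $\delta>0$, choose $\zeta<\delta/(\pi\varepsilon)$. Then $\operatorname{err}(\delta)\ge\pi\varepsilon$ by (28), and $\varepsilon$ does not depend on $\delta$.

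*Step 5: proof of (c).* Suppose first that $s+\theta\ge1$. The failure of (6) then forces $\theta>0$ and $s+2\mu\theta<1$. So (b) applies with a sufficiently small $\sigma$.

If $s+\theta<1$, take $\nu=p$ and $\varepsilon=\varrho p/(3\cdot4^\mu)$. For a sufficiently small fixed $p>0$ we have $8p\le L\varepsilon^\theta p^s$ and $4p^2\le\varepsilon$. The parameters are then admissible for every $\zeta\in(0,1/4]$. Using (30) and choosing $\zeta$ as in Step 4, we again obtain $\operatorname{err}(\delta)\ge\pi\varepsilon$ for all $\delta>0$. ∎

For $\theta=1$ the operator just constructed has a Lipschitz continuous derivative, since $(p+\nu)/\varepsilon\le L/4$ in every block. Part (c) with $s=0$ thus rules out any convergence rate that is uniform on a source set with $\mu<1/2$ under the Lipschitz condition alone.

For $\theta>0$, part (b) has two further consequences. The smallness of $L\varrho^\theta$ in Theorem 3.2 cannot be dropped. Also, for the function $\varphi$ in (24), uniform convergence can fail under every logarithmic source condition with an exponent below $\mu$.

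Theorem 5.1 concerns worst-case errors and does not assert divergence at an individual solution. Parts (b) and (c) make no claim about the smaller class of operators for which (9) holds with $m=\|F(x+h)-F(x)\|$.

## 6. An example

*Blurred transmission data at two energies.* Intermediate values of $s$ arise in simple problems. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $a>1$ and $G=(I-d^2/dt^2)^{-a/2}$, so that $\|Gu\|_{L^2}=\|u\|_{H^{-a}}$. On a bounded ball in $H^1(\mathbb T)$ consider

$$F(x)=c_0\big(Ge^{-x},\,Ge^{-2x}\big)\in L^2(\mathbb T)^2,$$

where $c_0>0$ is chosen so that $\|F'[x]\|\le1$.

For $j=1,2$ put $u_j=-je^{-jx}h$, and let $\psi$ be the entire function $\psi(t)=(e^t-1-t)/t$. The components of $F'[x]h$ are $c_0Gu_j$, and those of the remainder are $c_0G(u_j\psi(-jh))$. The space $H^1$ is an algebra and acts on $H^{-1}$ by multiplication. Since $\psi(0)=0$, interpolation gives

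$$\|u_j\psi(-jh)\|_{H^{-a}}\le C\|h\|_{H^1}\|u_j\|_{H^{-1}}\le C\|h\|_{H^1}^{2-s}\|u_j\|_{H^{-a}}^s,\qquad s=\frac2{a+1}.$$

Thus (4) holds with this $s$ and $\theta=1$. For small $\varrho$, Theorem 3.2 yields the rate of the linear theory whenever

$$\frac{a-1}{2(a+1)}\le\mu\le K.$$

For $a=2$ this range starts at $\mu=1/6$, whereas the Lipschitz theory starts at $1/2$.

The usual structural conditions fail for this operator. Take $x=x^\dagger$ and $h_k=\varepsilon k^{-1}\cos kt$ with a small fixed $\varepsilon>0$. The mean value of the remainder shows that $\|\mathcal R(x^\dagger+h_k,x^\dagger)\|\ge ck^{-2}$. On the other hand, $k^2h_k$ tends to zero weakly in $H^{-1}$, and the embedding of $H^{-1}$ into $H^{-a}$ is compact. Hence $\|Th_k\|=o(k^{-2})$. This excludes both the tangential cone condition with a constant below $1$ and the factorization of [2]. Range invariance fails too, because $F'[x]1=F'[z]h$ forces $x=z$.

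The main conclusions, under the smallness and qualification assumptions of Theorems 3.2 and 4.1, are these:

- One stopping rule, which needs no information on smoothness or nonlinearity, attains the rate (7) throughout the region (6).
- For the class (4), neither the rate nor the region can be improved by any method in the worst case.
- For $\theta<1$, the nonlinearity itself limits the guaranteed rate to $\delta^{s/(1+s-\theta)}$, regardless of the smoothness of the solution.
- For $\theta>0$, logarithmic rates survive a logarithmic loss in the remainder estimate, and the exponent of this loss in (24) is sharp.
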